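# Flow constraints and the cost of relaxing weak heredity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured nonnegative garrote of Yuan, Joseph and Zou imposes weak heredity by bounding each shrinkage factor by the sum of its parents' factors. We determine what this relaxation costs. Consider an orthogonal design with Gaussian noise of unit variance, containing the $p$ effects of order at most $D\le q/2$ in $q$ factors. Let the true model be weakly hereditary with at most $s$ effects, where $q\to\infty$, $s/D\to\infty$ and $\log s=o(\log p)$. If $D\to\infty$, the best-tuned structured garrote has worst-case risk $(2/e+o(1))s\log p$, only a factor $e$ below that of the garrote that ignores heredity. We construct a garrote with network flow constraints, still a quadratic program of size polynomial in $p$, whose risk is at most $(2+o(1))s\log(qD)$. It is asymptotically minimax when $D=q^{o(1)}$, and within a factor two otherwise. For $D=\lfloor q/2\rfloor$ it reduces the risk per effect from order $\log p$ to order $\log\log p$. The upper bound extends to every hierarchy. When $\log s=o(D)$, we also determine, within a natural class of constraints, how many orders a constraint must span to reach the minimax rate.

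## 1. Introduction

Regression models with interactions have many candidate predictors, and heredity principles help to narrow the search [Hamada and Wu (1992), Chipman (1996)]. Consider

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$

where $X$ has $p$ linearly independent columns. The noise variance is taken as known and scaled to one. Each effect $j$ has a set $\mathcal D_j$ of parents, and the arcs from parents to children form an acyclic graph, the *hierarchy*. A set $A$ of effects is *weakly hereditary* if every $j\in A$ with $\mathcal D_j\ne\emptyset$ has a parent in $A$. Let $\mathcal B(s)$ be the set of vectors whose support is weakly hereditary and has at most $s$ elements. We measure accuracy by the model error $\mathrm{ME}=\|X(\hat\beta-\beta)\|^2$.

The main example is the *factorial hierarchy*. Its effects are the nonempty sets of at most $D$ out of $q$ factors. The order of an effect is its size, and the parents of an interaction are obtained by deleting one factor. A weakly hereditary model can be built by repeatedly adding a factor to an effect already present. One therefore hopes to pay about $\log q$ per active effect, rather than $\log p$.

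Yuan, Joseph and Zou (2009) built heredity into the nonnegative garrote of Breiman (1995), which multiplies each least squares coefficient by a factor $\theta_j\ge0$. Weak heredity is naturally expressed by $\theta_j\le\max_{i\in\mathcal D_j}\theta_i$. To obtain a convex problem they replaced the maximum by a sum, suggested that this should matter little, and proved consistency for fixed $p$. The relaxation has since been used for support vector machines [Wu, Zou and Yuan (2008)] and for designed experiments [Yu and Joseph (2024)].

Later theory for interactions has concentrated on $D=2$. Bien, Taylor and Tibshirani (2013) and She, Wang and Jiang (2018) studied convex penalties, and Ye and Yang (2019) obtained minimax rates by searching over models. For general structures, Donoho (1997) showed that heredity on a tree removes logarithmic factors. Huang, Zhang and Metaxas (2011) extended the counting argument to connected subsets of a graph, at the price of a hard combinatorial search. Mairal and Yu (2013) obtained tractable convex penalties by replacing connected sets with paths. The closest positive result is that of Hegde, Indyk and Schmidt (2015). Their iterative, nonconvex algorithm uses approximate Steiner trees to recover signals with connected support in an undirected graph, with guarantees that hold up to constant factors.

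In this paper we show that the sum constraints can lose almost all the benefit of weak heredity, and that other linear constraints recover it. In any hierarchy with at most $a$ children per effect, at most $a$ parentless effects and at most $b$ parents per effect, our flow garrote has risk at most $(2+\epsilon)s\log(ab)+C_\epsilon s$ over $\mathcal B(s)$ in an orthogonal design. We know of no earlier convex program of polynomial size with such a guarantee for general hierarchies.

For example, take an orthogonal factorial design with $D=\lfloor q/2\rfloor$ and $s=q^2$. Up to factors $1+o(1)$, our results give the following.

| Method | Worst-case risk divided by $s$ |
|---|---|
| Garrote without heredity | $2\log p$ |
| Garrote with sum constraints | $(2/e)\log p$ |
| Garrote with flow constraints | at most $4\log\log p$ |
| Any estimator | at least $2\log\log p$ |

Our constraints adapt the flow formulation of the directed Steiner tree problem [Wong (1984)]. That formulation can be a very poor approximation to directed trees [Li and Laekhanukit (2022)]. To control the noise, however, it is enough to compare a flow with trees that may also use arcs backward. We do so with a packing theorem of Bang-Jensen, Frank and Jackson (1995), following its use for rounding linear programs by Post and Swamy (2015).

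Section 2 introduces the flow constraints and their risk bounds. Section 3 gives lower bounds for the factorial hierarchy. Section 4 treats computation and Section 5 lists remaining questions. Proofs are in the Appendix.

## 2. Structured estimation with flow constraints

Let $y$ be the least squares estimate of $\beta$, and let $Z=X\operatorname{diag}(y)$. For a closed cone $\mathcal C\subset\mathbb R_+^p$ and $\lambda\ge0$, the *garrote on* $\mathcal C$ is $\hat\beta_j=\theta_jy_j$, where $\theta$ minimizes

$$\tfrac12\|Y-Z\theta\|^2+\lambda\sum_j\theta_j\qquad\text{over }\theta\in\mathcal C.\tag{2.1}$$

For a polyhedral cone, each solution under a budget $\sum_j\theta_j\le M$ solves (2.1) for some $\lambda\ge0$. The fit does not depend on the scale of the columns, so by an orthogonal design we mean $X'X=I$.

### 2.1. Sum constraints

For effects with $\mathcal D_j\neq\emptyset$, the exact and relaxed constraints of Yuan, Joseph and Zou are

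$$\theta_j\le\max_{i\in\mathcal D_j}\theta_i\tag{2.2}$$

and

$$\theta_j\le\sum_{i\in\mathcal D_j}\theta_i.\tag{2.3}$$

The difficulty with (2.3) is that an ancestor is counted once for each route leading from it. In the factorial hierarchy, fix an effect $v$ of order $D$ and put

$$\xi^v_u=|u|!/D!\quad\text{for }\emptyset\ne u\subset v,\qquad \xi^v_u=0\quad\text{otherwise}.\tag{2.4}$$

An interaction $u$ has $|u|$ parents, so $\xi^v$ satisfies (2.3). It has $\xi^v_v=1$, but its total is only

$$e_D=\sum_{h=0}^{D-1}\frac1{h!}<e.$$

Under (2.2), admitting $v$ without shrinkage takes a budget of $D$. Under (2.3) it takes less than $e$, however large $D$ is.

### 2.2. Flow constraints

A *chain* is a directed path of effects. For $1\le r\le\infty$, call a chain *admissible* if it has exactly $r+1$ effects, or has fewer and starts at a parentless effect.

Let $\mathcal C_r$ be the set of $\theta\ge0$ for which there are arc capacities $\omega_{ij}\ge0$, $i\in\mathcal D_j$, with the following properties.

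**(F1)** For every $j$, $\sum_{i\in\mathcal D_j}\omega_{ij}\le\theta_j$.

**(F2)** For every $j$, there are nonnegative weights with total $\theta_j$ on the admissible chains ending at $j$. Among these chains, those containing any given effect $i$ weigh at most $\theta_i$ in total, and those using any given arc weigh at most its capacity.

Different effects $j$ use the same capacities without competing for them. Each $\mathcal C_r$ is a polyhedral cone, and truncating chains shows that these cones decrease with $r$.

The cone $\mathcal C_1$ is exactly (2.3). Indeed, (F2) implies (2.3), and for the converse one divides $\theta_j$ among the parents in proportion to their factors. Hence every $\mathcal C_r$ selects weakly hereditary models.

Each $\mathcal C_r$ also contains the indicator $1_A$ of every weakly hereditary $A$. To see this, link each effect of $A$ that has parents to one parent in $A$, and give these arcs capacity one.

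We call the garrote on $\mathcal C_\infty$ the *flow garrote*.

### 2.3. Risk properties

Let $a$ bound both the number of children of any effect and the number of parentless effects. Let $b\ge1$ bound the number of parents. Put

$$L_r=\log(ab)+\frac{\log p}{r+1},\qquad L_\infty=\log(ab).$$

We write $x_A$ for the vector $x$ with its coordinates outside $A$ set to zero.

**Theorem 1.** *Consider any hierarchy and any $1\le r\le\infty$.*

*(a) Suppose that $X'X=I$ and $\epsilon>0$. There is a $\lambda$, depending only on $\epsilon$ and $L_r$, such that the garrote on $\mathcal C_r$ satisfies*

$$E\,\mathrm{ME}\le(2+\epsilon)|A|L_r+C_\epsilon\big(\|\beta_{A^c}\|^2+|A|+1\big)\tag{2.5}$$

*for every $\beta\in\mathbb R^p$ and every weakly hereditary $A$. Here $C_\epsilon$ depends only on $\epsilon$. In the factorial hierarchy, $L_1$ may be replaced by $\log(qD)+(\log p)/e$.*

*(b) Suppose that $X'X=I$. A global minimizer of (2.1) under the nonconvex constraints (2.2) satisfies the same statement with leading term $(4+\epsilon)|A|L_\infty$.*

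*(c) Suppose that the eigenvalues of $X'X$ lie in $[1/\kappa,\kappa]$. For a $\lambda$ depending only on $\kappa$ and $L_r$, the garrote on $\mathcal C_r$ satisfies $E\,\mathrm{ME}\le C_\kappa s(L_r+1)$ for all $s\ge1$ and $\beta\in\mathcal B(s)$.*

The tuning parameter does not depend on $s$. When $a$ and $b$ are bounded, the flow garrote has risk $O(s)$ whatever the size or depth of the hierarchy. This is the order of the risk of least squares on the true support. An example is regression on orthogonal polynomials in a fixed number of variables.

## 3. Factorial hierarchies

Throughout this section the hierarchy is factorial and the design is orthogonal, as in a full two-level factorial experiment. We may take $a=q$ and $b=D$. We assume that

$$q\to\infty,\qquad 2\le D\le q/2,\qquad s/D\to\infty,\qquad \log s=o(\log p).\tag{3.1}$$

Let $R^*$ be the minimax value of $E\,\mathrm{ME}$ over $\mathcal B(s)$ among all estimators. For the garrote on $\mathcal C$, let

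$$R(\mathcal C)=\inf_{\lambda\ge0}\ \sup_{\beta\in\mathcal B(s)}E\,\mathrm{ME}.$$

### 3.1. Optimality of the flow garrote

**Theorem 2.** *Under (3.1),*

$$(2-o(1))\,s\log q\le R^*\le R(\mathcal C_\infty)\le(2+o(1))\,s\log(qD).$$

*Thus the flow garrote is asymptotically minimax if $D=q^{o(1)}$, and its risk is at most $(2+o(1))R^*$ in all cases.*

### 3.2. The cost of the sum constraints

Our lower bounds hold along the whole solution path. Say that a sequence of cones *has path error at least* $\rho$ if, for every $\epsilon>0$, there are vectors $\beta\in\mathcal B(s)$ such that

$$P\Big(\inf_{\lambda\ge0}\mathrm{ME}\ge(1-\epsilon)\rho\Big)\to1.$$

Such a bound applies to every method of choosing $\lambda$ or $M$, including cross-validation and an oracle that knows $\beta$.

**Theorem 3.** *Under (3.1), the sum constraints have path error at least $2s\log p/e_D$. If in addition $D\to\infty$, then*

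$$R(\mathcal C_1)=\Big(\frac2e+o(1)\Big)s\log p,\qquad R(\mathbb R_+^p)=(2+o(1))\,s\log p.$$

For $D=2$ we have $\mathcal C_1=\mathcal C_\infty$, so the original proposal is asymptotically minimax under (3.1). For fixed $D$, its risk is asymptotically at least $D/e_D$ times the minimax risk. This ratio is $6/5$ for $D=3$ and $3/2$ for $D=4$. By Theorem 1(b), the garrotes defined by (2.2) and (2.3) have risks of different orders when $D\to\infty$.

### 3.3. Local constraints

One might try to repair (2.3) by adding inequalities between nearby generations. Call a cone *$r$-local* if it consists of the $\theta\ge0$ for which some arc variables $\omega\ge0$ satisfy a given finite system of homogeneous linear inequalities in $(\theta,\omega)$, subject to three conditions.

**(L1)** The effects in any one inequality, including both ends of each arc that appears, have orders differing by at most $r$.

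**(L2)** The system holds at $(1_A,1_F)$ whenever $A$ is weakly hereditary and the arc set $F$ links each interaction of $A$ to exactly one parent in $A$.

**(L3)** The cone is closed under setting a coordinate of order $D$ to zero.

Condition (L2) says that no weakly hereditary model is excluded. Condition (L3) says that no effect of top order is ever forced into the model. The number of inequalities is unrestricted, and arc variables need not be used. Eliminating the chain weights separately for each $j$ shows that $\mathcal C_r$ is $r$-local.

**Theorem 4.** *Assume (3.1), $\log s=o(D)$ and $1\le r=o(D)$. Every sequence of $r$-local cones has path error at least $2s\log p/(r+2)$. If moreover $r\to\infty$ and $r\log q=o(\log p)$, this bound is attained:*

$$R(\mathcal C_r)=(2+o(1))\,\frac{s\log p}{r}.$$

Together with Theorem 1, this settles the required span when $\log s=o(D)$. Some $r$-local garrote attains the rate $s\log q$ if and only if $r$ is at least of order $\log p/\log q$.

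## 4. Computation

Add a root $0$ with an arc to every parentless effect, and give these arcs capacities too. By path decomposition of flows, $\mathcal C_\infty$ is described by

$$\sum_i\omega_{ik}\le\theta_k,\qquad 0\le f^{(j)}_{ik}\le\omega_{ik},\qquad \sum_if^{(j)}_{ik}-\sum_lf^{(j)}_{kl}=\theta_j1\{k=j\}$$

for all effects $j,k$, where the sums run over arcs of the rooted graph. The flow garrote is therefore a convex quadratic program with $O(p^2b)$ variables and constraints. It depends on the data only through $X'X$ and $X'Y$.

In the factorial hierarchy, $f^{(v)}$ uses only subsets of $v$, so at most $pD2^{D-1}$ flow variables are needed. For fixed $D$, the program has only a constant multiple of the number of variables and constraints in the original one.

## 5. Discussions

In the sparse regime (3.1), the sum relaxation is optimal for two-factor interactions and suboptimal at every higher order. Linear constraints on the shrinkage factors are nevertheless enough to recover the minimax rate, provided that they reach far enough into the hierarchy.

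The results have limitations. They use the least squares initial estimate, so $n\ge p$. The sharp constants require orthogonality, and the lower bounds for garrotes concern the unweighted penalty in (2.1). We have not bounded the number of effects selected by the flow garrote. We also do not know whether the term $\log b$ is needed in its risk bound. Removing that term would close the remaining factor of at most two in Theorem 2.

## Appendix: Proofs

### A.1. Routing with shortcuts

Use the rooted graph of Section 4, and let $0\le\gamma\le1$. A *shortcut* is an additional arc from the root to an effect $i$, with capacity $\gamma\theta_i$.

Call $\theta\ge0$ *$\gamma$-routable* if there are capacities $\omega\ge0$ on the rooted graph such that:

- $\sum_i\omega_{ij}\le\theta_j$ for every $j$;
- once all shortcuts are added, each $j$ separately can receive a flow of value $\theta_j$ from the root.

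Every $\theta\ge0$ is $1$-routable.

**Lemma 1.** *Every $\theta\in\mathcal C_r$ is $1/(r+1)$-routable, where $1/\infty=0$. In the factorial hierarchy, every $\theta\in\mathcal C_1$ is $1/e$-routable.*

*Proof.* In both parts put $\omega_{0i}=\theta_i$ for parentless $i$.

For the first part, fix $j$ and take the weights in (F2). If a chain starts at a parentless effect, feed it through the root arc. Any other chain has $r+1$ effects. If its weight is $f$, send $f/(r+1)$ through the shortcut to each of these effects and then along the chain to $j$. By (F2), all capacities are respected.

For the second part, put

$$\omega_{uw}=\theta_w\theta_u\Big/\sum_{u'\in\mathcal D_w}\theta_{u'}\qquad(u\in\mathcal D_w),$$

with value zero if $\theta_w=0$. Then $\sum_u\omega_{uw}=\theta_w$, and (2.3) gives $\omega_{uw}\le\theta_u$.

Fix $v$ with $\theta_v>0$ and $|v|=d$. Start a random walk at $U_0=v$, and move from $w$ to $u$ with probability $\omega_{uw}/\theta_w$. The walk reaches the root at step $d$. If $u\subset v$ is an effect of order $d-h$, there are $h!$ routes to it. The probability of each is at most a telescoping product equal to $\theta_u/\theta_v$. Hence

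$$\theta_vP(U_h=u)\le h!\,\theta_u.$$

Let $N$ be an independent Poisson variable with mean one. Stop the walk after $\min(N,d)$ steps and reverse it. If $N<d$, precede it by the shortcut to $U_N$. The law of this path, multiplied by $\theta_v$, is a flow of value $\theta_v$ from the root to $v$.

The shortcut to an effect $u$ of order $d-h$ carries at most $h!\,\theta_uP(N=h)=\theta_u/e$. An arc $(u,w)$ with $|w|=d-h$ carries at most $h!\,P(N>h)\,\omega_{uw}$. This is at most $\omega_{uw}$, because $\sum_{i>h}h!/i!\le e-1$. ∎

### A.2. Controlling the noise

An *arborescence* is a tree, not necessarily spanning, whose arcs point away from its root. We use the following published result.

**Packing theorem** [Bang-Jensen, Frank and Jackson (1995)]. *Consider a directed multigraph with root $0$ in which every other vertex has in-degree at least its out-degree. Let $\nu_j$ be the maximum number of arc-disjoint paths from $0$ to $j$. For every integer $K\ge1$, there are $K$ arc-disjoint arborescences rooted at $0$ such that each $j\neq0$ belongs to at least $\min(K,\nu_j)$ of them.*

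**Lemma 2.** *Fix $0<t<1/2$. Let $W_1,\dots,W_p\ge0$ be random variables such that, for every set $S$ of effects,*

$$E\exp\Big(t\sum_{j\in S}W_j\Big)\le(1-2t)^{-|S|/2}.$$

*Put $c_t=\log8-\frac12\log(1-2t)$ and $L=\log(ab)+\gamma\log p$. There is a random variable $V\ge0$ with $EV\le(\log2)/t$ such that, for all $\gamma$-routable $\theta$ and all $B>0$,*

$$\sum_j\min(\theta_j,B)W_j\le\frac{L+3c_t}{t}\sum_j\theta_j+BV.$$

*Proof.* Form a network with three kinds of arcs:

- the arcs of the rooted graph, each of length $\log a+c_t$;
- the reverse of every arc between two effects, of length $\log b+c_t$;
- the shortcuts, each of length $\log p+c_t$.

For an arborescence $T$ rooted at $0$, let $\ell(T)$ be its total length and $W(T)$ the sum of $W_j$ over its effects. Define

$$V=\max_T\{W(T)-\ell(T)/t\}.$$

The arborescence with no arcs shows that $V\ge0$.

Give an arc of length $\ell$ the weight $e^{-\ell}(1-2t)^{-1/2}$. The arcs leaving any vertex then weigh at most $1/4$ in total. Give an arborescence the product of its arc weights. Let $Q_h$ be the largest, over all vertices, of the total weight of the arborescences of depth at most $h$ rooted there. Decomposing at the root and using $1+x\le e^x$ gives

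$$Q_0=1,\qquad Q_{h+1}\le\exp(Q_h/4).$$

Hence $Q_h\le2$ for all $h$. An arborescence rooted at $0$ has as many arcs as effects, so

$$Ee^{tV}\le\sum_TEe^{tW(T)-\ell(T)}\le2.$$

Jensen's inequality gives the bound on $EV$.

For the main inequality, replace $\theta$ by $\theta/B$ to reduce to $B=1$. Take the capacities that make $\theta$ routable, and give each reversed arc the capacity of the original. The sum over all arcs of length times capacity is at most $(L+3c_t)\sum_j\theta_j$.

Replace each arc of capacity $x$ by $\lceil Kx\rceil$ parallel copies. Arcs between effects come in opposite pairs, and no arc enters the root. Thus every effect has in-degree at least its out-degree. Routability and the max-flow min-cut theorem give $\nu_j\ge K\theta_j$. For the arborescences $T_1,\dots,T_K$ of the packing theorem,

$$\sum_j\min(\theta_j,1)W_j\le\frac1K\sum_{k=1}^KW(T_k)\le V+\frac1{tK}\sum_{k=1}^K\ell(T_k).$$

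They are arc-disjoint, so the last term is at most $t^{-1}(L+3c_t)\sum_j\theta_j+O(1/K)$. Let $K\to\infty$. ∎

### A.3. Proof of Theorem 1

We prove (a) and (c) for any closed convex cone that contains the indicators of weakly hereditary sets and consists of $\gamma$-routable points, with $L=\log(ab)+\gamma\log p$ in place of $L_r$. Lemma 1 then gives the stated cases. Write $z=y-\beta$ and $\Delta=\hat\beta-y_A$.

*Part (a).* At the minimizer $\theta$, the derivative of (2.1) in the direction $1_A-\theta$ is nonnegative. This says that

$$\|\Delta\|^2\le\sum_{j\notin A}\theta_jy_j^2+\lambda\Big(|A|-\sum_j\theta_j\Big).\tag{A.1}$$

Fix $0<\delta<1/4$. We use

$$\theta_j\le\min(\theta_j,1/\delta)+\delta\theta_j^2,\qquad y_j^2\le(1+\delta)z_j^2+(1+1/\delta)\beta_j^2,$$

together with $\sum_{j\notin A}\theta_j^2y_j^2\le\|\Delta\|^2$. Apply Lemma 2 with $W_j=z_j^2$, $t=(1-\delta)/2$ and $B=1/\delta$, and take $\lambda=(1+\delta)(L+3c_t)/t$. The terms in $\sum_j\theta_j$ cancel, leaving

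$$(1-\delta)\|\Delta\|^2\le\lambda|A|+\frac{1+\delta}{\delta}V+\frac{1+\delta}{\delta^2}\|\beta_{A^c}\|^2.$$

Also,

$$\mathrm{ME}\le(1+\delta)\|\Delta\|^2+(1+1/\delta)\big(\|z_A\|^2+\|\beta_{A^c}\|^2\big).$$

After taking expectations, the coefficient of $|A|L$ is $2(1+\delta)^2/(1-\delta)^2$. A small enough $\delta$ gives (2.5).

*Part (b).* If $\theta$ satisfies (2.2), its upper level sets are weakly hereditary. Since $\theta$ is a nonnegative combination of their indicators, it lies in $\mathcal C_\infty$ and is $0$-routable. Comparing the values of (2.1) at the minimizer and at $1_A$ gives (A.1) with the right side doubled. The rest of the argument is the same.

*Part (c).* Let $A$ be the support of $\beta$, and put $\Sigma=X'X$ and $\eta=\Sigma z$. The first-order condition becomes

$$\Delta'\Sigma\Delta\le\langle\eta_A-\Sigma z_A,\Delta\rangle+\sum_{j\notin A}\eta_j\Delta_j+\lambda\Big(|A|-\sum_j\theta_j\Big).$$

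Put $W_j=(z_j^2+\eta_j^2)/(2\kappa)$. Both $z$ and $\eta$ are centered Gaussian vectors with covariance at most $\kappa I$. By the Cauchy–Schwarz inequality, Lemma 2 applies with $t=1/4$.

For $j\notin A$ we have $\Delta_j=\theta_jz_j$. Treating $\theta_j\le2\kappa$ and $\theta_j>2\kappa$ separately gives

$$|\eta_j\Delta_j|\le\kappa\min(\theta_j,2\kappa)W_j+\Delta_j^2/(4\kappa).$$

The inner product above is at most $\kappa\|\eta_A-\Sigma z_A\|^2+\|\Delta\|^2/(4\kappa)$. With $\lambda=4\kappa(L+3c_{1/4})$ we obtain

$$\frac{\|\Delta\|^2}{2\kappa}\le\lambda|A|+2\kappa^2V+\kappa\|\eta_A-\Sigma z_A\|^2.$$

The last term has expectation $O_\kappa(s)$. The result follows from $\mathrm{ME}\le2\kappa(\|\Delta\|^2+\|z_A\|^2)$. ∎

### A.4. Proof of Theorem 2

The upper bound is Theorem 1(a). For the lower bound we use a classical fact. If $k\to\infty$ and $N/k\to\infty$, the minimax squared-error risk for a mean in $\mathbb R^N$ with at most $k$ nonzero coordinates, observed in standard Gaussian noise, is $(2+o(1))k\log(N/k)$ [Donoho et al. (1992), Donoho and Johnstone (1994)].

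Fix $0<\delta<1$. List the effects of order less than $D$ in the first $\lfloor q/2\rfloor$ factors by increasing order. There are at least $\binom{\lfloor q/2\rfloor}{\lfloor D/2\rfloor}\ge(3q/4D)^{D/3}$ of them. Since $p\le(eq/D)^D$ and $q/D\ge2$, this is at least $p^c$ for an absolute constant $c>0$, and so eventually exceeds $s$.

The first $s_0=\lceil\delta s\rceil$ effects in the list form a weakly hereditary set. Give them coefficient one. Adding one of the remaining factors to one of these effects produces $N\ge s_0q/2$ distinct children. Any $s-s_0$ of these may be active within $\mathcal B(s)$. Therefore

$$R^*\ge(2+o(1))(s-s_0)\log\frac{N}{s-s_0}\ge(2-2\delta-o(1))\,s\log q.$$

Let $\delta\to0$. ∎

### A.5. Cheap directions in local cones

**Lemma 3.** *Let $\mathcal C$ be $r$-local, let $v$ have order $D$, and put $m_h=\min(1,2^{r-h})$. Then $\mathcal C$ contains the vector given by*

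$$\xi^v_u=m_h\Big/\binom Dh\quad\text{for }u\subset v,\ |u|=D-h\ge1,$$

*and $\xi^v_u=0$ otherwise. This vector has $\xi^v_v=1$ and total at most $r+2$.*

*Proof.* The last assertions are immediate. Say that $u\subset v$ has *depth* $D-|u|$. Put $\omega_{uw}=\xi^v_w/|w|$ for $u\in\mathcal D_w$.

By (L1), any one inequality involves only orders between $D-h_1$ and $D-h_0$, for some $0\le h_0\le h_1<D$ with $h_1-h_0\le r$. By (L2), it suffices to express $(\xi^v,\omega)$ on these orders as a nonnegative combination of pairs $(1_A,1_F)$.

Choose $u\subset v$ of depth $h_1$, together with a chain from a main effect to $u$. Grow a tree from $u$ to depth $h_0$ as follows. For the step from depth $h$ to depth $h-1$, reserve two factors of $v\setminus u$ if $h>r$, and one factor otherwise. Give each current leaf one child for each reserved factor. Use different factors at different steps, so that all effects in the tree are distinct.

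There are $h_1$ factors available. If $h_1\le r$, the construction uses $h_1-h_0$ of them. If $h_1>r$, it uses at most $(h_1-h_0)+(h_1-r)\le h_1$. So the construction is always possible.

The chain and tree form a pair $(A,F)$ as in (L2), with $m_h/m_{h_1}$ effects at each depth $h\in[h_0,h_1]$. Average over all permutations of the factors of $v$ and multiply by $m_{h_1}$. This spreads mass $m_h$ uniformly over the effects of depth $h$. For $h<h_1$, it also spreads mass $m_h$ uniformly over the arcs entering them. The result agrees with $(\xi^v,\omega)$ on the required orders. ∎

### A.6. Proofs of Theorems 3 and 4

The upper bounds follow from Section A.3 with $\gamma=1$, $1/e$ and $1/(r+1)$. Here we use $\log(qD)=o(\log p)$ when $D\to\infty$.

For the lower bounds we treat three cases together.

1. $\mathcal C=\mathbb R_+^p$, with $g=1$ and $\xi^v$ the unit vector at $v$.
2. $\mathcal C=\mathcal C_1$, with $g=e_D$ and $\xi^v$ as in (2.4).
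3. $\mathcal C$ is $r$-local under the assumptions of Theorem 4, with $g=r+2$ and $\xi^v$ as in Lemma 3.

In each case (L3) holds, $\xi^v\in\mathcal C$, and $\sum_u\xi^v_u\le g$. In cases 1 and 2 the minimizer almost surely satisfies $\theta\le1$, because truncating at one preserves feasibility and lowers (2.1). We show that the path error is at least $2s\log p/g$.

Fix $0<\delta<1/10$ and put

$$\mu^2=2(1-3\delta)(\log p)/g.$$

Then $\mu\to\infty$. In case 3 this follows from $p\ge2^D$ and $r+2=o(D)$.

*Step 1: the signal.* Let $h=\lceil\delta D\rceil$ and $k=\lfloor q/(2h)\rfloor$. For large $q$ we have $k\ge1/(2\delta)$ and $k\ge q/(4D)$. Hence $k^5\ge eq/D$, and so $k^h\ge p^{\delta/5}\ge s$.

Choose an effect of order $D-h$ and $h$ disjoint blocks of $k$ other factors. Adding one factor from each block in turn produces a $k$-ary tree with $k^h$ leaves of order $D$. Let $S$ consist of the first $\lceil(1-5\delta)s\rceil$ leaves in lexicographic order. Let $A$ consist of $S$, its ancestors in the tree, and a chain from a main effect to the base of the tree. Then $A$ is weakly hereditary, and for large $q$,

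$$|A|\le|S|+\frac{|S|}{k-1}+D\le s.$$

Set $\beta=\mu$ on $S$, $\beta=1$ on $A\setminus S$, and $\beta=0$ elsewhere. Then $\beta\in\mathcal B(s)$ and $\|\beta\|^2\le s\mu^2$.

*Step 2: the large noise coordinates.* Put $\tau=2(1-\delta)\log p$, and let $H$ be the set of effects $v\notin A$ of order $D$ with $z_v^2\ge\tau$. There are $p_D=\binom qD=p^{1-o(1)}$ effects of order $D$, and

$$\pi=P(z_v^2\ge\tau)=p^{-1+\delta+o(1)}.$$

With probability tending to one, therefore, $|H|\ge p_D\pi/2=p^{\delta+o(1)}$. Let

$$\xi=|H|^{-1}\sum_{v\in H}\xi^v\in\mathcal C.$$

In case 3 we also need $s\|\xi\|_\infty\to0$. If $|u|\le D/4$, then eventually $\xi_u\le2^{r-3D/4}\le2^{-D/4}$. If $|u|>D/4$, then $\xi_u\le N_u/|H|$, where $N_u$ counts the members of $H$ containing $u$. This count is binomial with mean at most

$$(D/q)^{|u|}p_D\pi\le2^{-D/4}p_D\pi.$$

A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Hence, with probability at least $1-1/p$, all these counts are at most $6\cdot2^{-D/4}p_D\pi+2\log_2p$. It follows that

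$$\|\xi\|_\infty\le12\cdot2^{-D/4}+p^{-\delta+o(1)}=o(1/s).$$

These events do not depend on $\lambda$, and we assume from now on that they hold.

*Step 3: an accurate fit needs a large $\lambda$.* Consider any $\lambda$ for which $\mathrm{ME}\le s\mu^2$. Then $\|\hat\beta\|^2\le4s\mu^2=p^{o(1)}$. Since $\mathcal C$ is a convex cone, $\xi$ is a feasible direction at the minimizer. Thus

$$\lambda g\ge\sum_u\xi_uy_u^2(1-\theta_u).\tag{A.2}$$

Among effects of order $D$, $\xi_u$ equals $1/|H|$ on $H$ and zero elsewhere. Since $\theta_u\le\delta+\theta_u^2/(4\delta)$, these effects contribute at least

$$(1-\delta)\tau-\frac{\|\hat\beta\|^2}{4\delta|H|}=(1-\delta)\tau-o(1)$$

to (A.2).

In cases 1 and 2 the other terms are nonnegative. In case 3, the inequality $1-\theta_u\ge-\theta_u^2/4$ bounds their sum below by $-\|\xi\|_\infty s\mu^2=-o(\log p)$. In all cases, for large $q$,

$$\lambda\ge\lambda_0:=2(1-2\delta)(\log p)/g.$$

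*Step 4: a large $\lambda$ removes the signal.* If $v\in S$ and $\theta_v>0$, then (L3) and convexity allow $\theta_v$ alone to be decreased. Optimality gives $y_v^2(1-\theta_v)\ge\lambda$, so $y_v^2\ge\lambda_0$.

But $y_v=\mu+z_v$, where $\mu\to\infty$ and $\lambda_0/\mu^2$ is a constant greater than one. By Markov's inequality, only $o_P(s)$ members of $S$ satisfy $y_v^2\ge\lambda_0$. All the others are estimated by zero. The values of $\lambda$ excluded in Step 3 already have $\mathrm{ME}>s\mu^2$, so

$$\inf_{\lambda\ge0}\mathrm{ME}\ge(1-5\delta-o_P(1))\,s\mu^2.$$

Since $\delta$ is arbitrary, the path error is at least $2s\log p/g$. ∎

## References

Bang-Jensen, J., Frank, A. and Jackson, B. (1995). Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* **8** 155–178.

Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. *Ann. Statist.* **41** 1111–1141.

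Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37** 373–384.

Chipman, H. (1996). Bayesian variable selection with related predictors. *Canad. J. Statist.* **24** 17–36.

Donoho, D. L. (1997). CART and best-ortho-basis: A connection. *Ann. Statist.* **25** 1870–1911.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

Hamada, M. and Wu, C. F. J. (1992). Analysis of designed experiments with complex aliasing. *Journal of Quality Technology* **24** 130–137.

Hegde, C., Indyk, P. and Schmidt, L. (2015). A nearly-linear time framework for graph-structured sparsity. In *Proc. International Conference on Machine Learning*.

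Huang, J., Zhang, T. and Metaxas, D. (2011). Learning with structured sparsity. *J. Mach. Learn. Res.* **12** 3371–3412.

Li, S. and Laekhanukit, B. (2022). Polynomial integrality gap of flow LP for directed Steiner tree. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Mairal, J. and Yu, B. (2013). Supervised feature selection in graphs with path coding penalties and network flows. *J. Mach. Learn. Res.* **14** 2449–2485.

Post, I. and Swamy, C. (2015). Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

She, Y., Wang, Z. and Jiang, H. (2018). Group regularized estimation under structural hierarchy. *J. Amer. Statist. Assoc.* **113** 445–454.

Wong, R. T. (1984). A dual ascent approach for Steiner tree problems on a directed graph. *Math. Program.* **28** 271–287.

Wu, S., Zou, H. and Yuan, M. (2008). Structured variable selection in support vector machines. *Electron. J. Stat.* **2** 103–117.

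Ye, C. and Yang, Y. (2019). High-dimensional adaptive minimax sparse estimation with interactions. *IEEE Trans. Inform. Theory* **65** 5367–5379.

Yu, W.-Y. and Joseph, V. R. (2024). Automated analysis of experiments using hierarchical garrote. arXiv:2411.01383.

Yuan, M., Joseph, V. R. and Zou, H. (2009). Structured variable selection and estimation. *Ann. Appl. Stat.* **3** 1738–1757.
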